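# AN EXACT APPROACH TO WORST-CASE DESIGN UNDER GEOMETRIC UNCERTAINTIES ON A FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the worst-case cost of a linearly elastic structure when a smooth traction-free part of its boundary is known only within a tolerance $m$. The loads and the cost are assumed to be supported away from that part. If the uncertain part is connected and the dimension is at least three, the displacements of the bi-Lipschitz perturbations of the shape are dense in an explicit ellipsoid, built from the eroded and dilated shapes. This gives the worst case of any continuous cost without linearization, and a closed formula for linear costs. Its first-order term can be strictly larger than the one derived formally by Allaire and Dapogny. For smooth costs, we also prove that their formula is correct at first order in dimension two, and in any dimension for normal perturbations of suitably small slope. Normal perturbations of large bounded slope lead to a third, intermediate formula.

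## Contents

1. Introduction
2. General setting and main notations
3. The exact worst case under geometric uncertainties
4. Range of validity of the linearized worst case
5. An explicit example

## 1. Introduction

A manufactured part never has exactly the shape of its blueprint. Often only a tolerance on the position of its boundary is known, and the designer needs the worst performance compatible with it. This supremum is usually approximated in one of two ways.

The first retains a few scenarios, typically the eroded, nominal and dilated shapes [15]. Inner and outer domains also provide error estimates for problems posed on uncertain domains [3].

The second expands the cost with respect to the perturbation. First-order expansions appear in [4], in the systematic framework of Allaire and Dapogny [2], and recently in [16]; second-order models are used in [1]. Theorem 13 of [2] concerns the shapes $(I+\chi V)(\Omega)$, where $\|V\|_{L^\infty}\le m$ and the cutoff $\chi$ selects the uncertain boundary $\Gamma_0$. When the loads and the cost $\mathcal C$ are supported away from $\Gamma_0$, it approximates the worst case by
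$$
\mathcal C(\Omega)+mI_1,\qquad I_1=\int_{\Gamma_0}\chi\,|Ae(u):e(p)|\,ds, \tag{1}
$$
where $u$ is the state and $p$ the adjoint state.

The authors present this approximation as formal. The obstacle to justifying it is that $V$ is small in $L^\infty$, whereas shape derivatives are taken in $W^{1,\infty}$. They identify the true worst case only for the compliance [2, Proposition 12]. We know of no earlier determination of it for general costs, even at first order.

The present article determines it, for loads and costs supported away from a smooth $\Gamma_0$. Set $|\xi|_A^2=A\xi:\xi$ and
$$
I_2=\int_{\Gamma_0}\chi\,|e(u)|_A|e(p)|_A\,ds,\qquad 
I_3=\Big(\int_{\Gamma_0}\chi|e(u)|_A^2\,ds\int_{\Gamma_0}\chi|e(p)|_A^2\,ds\Big)^{1/2},
$$
so that $I_1\le I_2\le I_3$. The results are as follows, the expansions being for smooth costs.

- *Bi-Lipschitz perturbations, with $d\ge3$ and $\Gamma_0$ connected.* The worst case is exactly the maximum of the cost over an ellipsoid. It expands as $\mathcal C(\Omega)+mI_3+O(m^2)$.
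- *Bi-Lipschitz perturbations, with $d=2$.* Formula (1) holds up to $o(m)$.
- *Normal perturbations of slope at most $\Lambda$.* Formula (1) holds up to $O(m\Lambda+m^2/\Lambda)$ when $m\lesssim\Lambda\ll1$. If instead $m\to0$ and then $\Lambda\to\infty$, the first-order coefficient is $I_2$.

Several ingredients come from earlier work. The ellipsoidal upper bound is a hypercircle estimate in the manner of Prager and Synge [13]; the point here is that it is sharp. The local construction (Lemma 2) is a version, at full volume fraction, of the weak G-closure theorem of Milton and Camar-Eddine [11], and it uses the slipping walls of [10, 14]. We prove it in the form that we need. The idea that such a medium carries a given stress field with one constant amplitude is discussed in [11, Section 2], following Norris. Nonlocal limits of highly contrasted elastic media are known from [5].

Section 2 fixes the model. The exact result is proved in Section 3 and the remaining expansions in Section 4. Section 5 exhibits a shaft for which $0=I_1<I_2<I_3$.

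## 2. General setting and main notations

### 2.1. Description of the model problem

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, clamped on a nonempty relatively open set $\Gamma_D\subset\partial\Omega$. Hooke's law $A$ is constant, symmetric and positive definite on symmetric matrices.

Let $\Gamma_1\subset\partial\Omega\setminus\overline{\Gamma_D}$ be a relatively open $C^\infty$ part of the boundary, with outer normal $n$. We assume that $(x,t)\mapsto x+tn(x)$ is a diffeomorphism from $\Gamma_1\times(-2r,2r)$ onto a collar $\mathcal O$, with $\Omega\cap\mathcal O=\{t<0\}$.

The cutoff $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ is independent of $t$ in $\mathcal O$, and its restriction to $\partial\Omega$ has compact support in $\Gamma_1$. The uncertain boundary is $\Gamma_0=\partial\Omega\cap\{\chi>0\}\neq\emptyset$.

**Standing assumption.** Fix a Lipschitz open set $\omega\subset\Omega\setminus\mathcal O$ and put $X=H^1(\omega)^d$. The load is an element $g\in X^*$, which covers body forces in $\omega$ and tractions on $\partial\omega\cap\partial\Omega$. The cost of a shape $\Omega'$ with displacement $u_{\Omega'}$ is
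$$\mathcal C(\Omega')=F(u_{\Omega'}|_\omega),$$
where $F:X\to\mathbb R$ is continuous. We call $F$ *smooth* if it has a locally Lipschitz derivative. The compliance, output displacements and least-square criteria on $\omega$ are smooth.

**Notations.** We write $\sigma(w)=Ae(w)$, $a_D(w,\psi)=\int_D\sigma(w):e(\psi)$, $\|w\|_D^2=a_D(w,w)$ and $a\odot b=\frac12(a\otimes b+b\otimes a)$. For an open set $U$, $H_c^1(U)$ is the space of compactly supported $H^1$ vector fields, and $\Sigma(U)$ is the space of compactly supported, divergence-free, symmetric $L^2$ matrix fields.

The displacement $u_{\Omega',k}\in H^1_{\Gamma_D}(\Omega')^d$ under a load $k$ solves
$$a_{\Omega'}(u_{\Omega',k},\psi)=\langle k,\psi\rangle\qquad\forall\psi\in H^1_{\Gamma_D}(\Omega')^d .$$
We write $u_k=u_{\Omega,k}$ and omit $k$ when $k=g$. For smooth $F$, the adjoint state is $p=u_{-F'(u)}$.

### 2.2. The perturbed shapes

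For $v$ Lipschitz on $\Gamma_1$ with $\|v\|_{L^\infty}<r$, let $\Omega_v=(\Omega\setminus\mathcal O)\cup\{t<\chi v\}$. Fix $\zeta\in C_c^\infty((-2r,2r);[0,1])$ with $\zeta(0)=1$ and $|\zeta'|\le1/r$. Then $\Omega_v$ is the image of $\Omega$ under the bi-Lipschitz map
$$T_v=I+\chi v\,\zeta(t)\,n .$$

For $0<m<r$, the dilated and eroded shapes are $\Omega^\pm=\Omega_{\pm m}$, with displacements $u_k^\pm$. The layer between them is $L=\{|t|<m\chi\}$. We consider three nested classes $\mathcal N_{m,\Lambda}\subset\mathcal D_m\subset\mathcal T_m$.

- $\mathcal T_m$ consists of the connected Lipschitz domains $\Omega'$ with $\Omega^-\subset\Omega'\subset\Omega^+$.
- $\mathcal D_m$ consists of the members of $\mathcal T_m$ of the form $(I+\chi V)(\Omega)$, where $V\in W^{1,\infty}(\mathbb R^d,\mathbb R^d)$, $\|V\|_{L^\infty}\le m$, and $I+\chi V$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$.
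- $\mathcal N_{m,\Lambda}$ consists of the shapes $\Omega_v$ with $|v|\le m$ and $|\nabla v|\le\Lambda$.

The last two correspond to the models (57) and (58) of [2], with a slope bound added to the latter. The worst case over a class $\mathcal A$ is $\mathcal J(\mathcal A)=\sup_{\Omega'\in\mathcal A}\mathcal C(\Omega')$.

**Remark 1.** Dropping the inclusions $\Omega^-\subset\Omega'\subset\Omega^+$ from the definition of $\mathcal D_m$ changes none of our expansions. Indeed, let $y=x+\chi(x)V(x)$ lie in $\Omega'\triangle\Omega$, and let $y_0\in\partial\Omega$ be nearest to $y$. The segment $[x,y]$ meets $\partial\Omega$, so $|y-y_0|\le m\chi(x)$ and $|x-y_0|\le2m\chi(x)$. For small $m$ this gives $\chi(x)\le(1+Cm)\chi(y_0)$. The enlarged class therefore lies in $\mathcal D_{m(1+C'm)}$.

### 2.3. Three classical facts

**(F1) Hadamard's formula** (see [9] and [2, Lemma 14(i)]). The operators $G_t:k\mapsto u_{\Omega_t,k}|_\omega$ depend smoothly on the constant $t\in(-r,r)$ in $\mathcal L(X^*,X)$, and
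$$\frac{d}{dt}\langle k,G_tk'\rangle\Big|_{t=0}=-\int_{\Gamma_0}\chi\,Ae(u_k):e(u_{k'})\,ds .$$

**(F2) Local regularity** (see [7]). For $k\in X^*$, the field $u_k^-$ has an extension $\tilde u_k\in H^1_{\Gamma_D}(\Omega^+)^d$, linear in $k$, whose $C^2$ norm near $\overline L$ is at most $C\|k\|$. In $L$,
$$e(\tilde u_k)(x,t)=e(u_k)(x)+O(m)\|k\| .$$
For $k\in L^2(\Omega^-)^d$ there is an extension of class $H^2$ near $\overline L$, so the trace inequality gives $\|\tilde u_k\|_L\le C\sqrt m\,\|k\|_{L^2}$. The constants are uniform for small $m$. We write $\tilde u=\tilde u_g$ and $\tilde p=\tilde u_{-F'(u)}$.

**(F3) Korn's inequality** (see [6, 8, 12]). On a bounded Lipschitz domain, a field in $H^1_{\rm loc}$ with square integrable strain belongs to $H^1$. The constant in Korn's second inequality and the norm of an $H^1$ extension operator depend only on the Lipschitz character of the domain.

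For fixed $\Lambda$ and small $m$, the shapes $\Omega'\in\mathcal N_{m,\Lambda}$ have a uniform Lipschitz character, and integration along normals gives
$$\|\psi\|_{L^2(\Omega')}\le C\|\psi\|_{L^2(\Omega^-)}+Cm\|\nabla\psi\|_{L^2(\Omega')}. \tag{2}$$
Together with (F3) and coercivity on $\Omega^-$, this shows that every $\psi\in H^1_{\Gamma_D}(\Omega')^d$ has an extension with
$$\|\psi\|_{H^1(\mathbb R^d)}\le C_\Lambda\|\psi\|_{\Omega'}. \tag{3}$$

## 3. The exact worst case under geometric uncertainties

### 3.1. Statement of the result

Let $H=H^1_{\Gamma_D}(\Omega^-)^d$, with scalar product $a_{\Omega^-}$. Every $k\in H^*$, and in particular every $k\in X^*$, is a load on each shape of $\mathcal T_m$. Define
$$\Delta(k,k')=\langle k,u^-_{k'}-u^+_{k'}\rangle,\qquad\Delta(k)=\Delta(k,k).$$
Thus $\Delta(k)\ge0$ is the gap between the compliances of the eroded and dilated shapes under the load $k$. With $\bar u=\frac12(u^++u^-)|_\omega$, set
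$$\mathcal E_m=\Big\{w\in X:\ \langle k,w-\bar u\rangle\le\tfrac12\sqrt{\Delta(g)\Delta(k)}\quad\forall k\in X^*\Big\}.$$

**Theorem 1.** *In the setting of Section 2, assume that $\Gamma_0$ is connected and $0<m<r$. Let $\mathcal A=\mathcal D_m$ with $d\ge3$, or $\mathcal A=\mathcal T_m$ with $d\ge2$.*

*(i) The ellipsoid $\mathcal E_m$ is compact, and it is the closure in $X$ of $\{u_{\Omega'}|_\omega:\Omega'\in\mathcal A\}$. Hence*
$$\mathcal J(\mathcal A)=\max_{w\in\mathcal E_m}F(w).$$

*(ii) If $F=k\in X^*$ is linear, then*
$$\mathcal J(\mathcal A)=\frac{\mathcal C(\Omega^+)+\mathcal C(\Omega^-)}2+\frac12\sqrt{\Delta(g)\Delta(k)}. \tag{4}$$

*(iii) If $F$ is smooth, then $\mathcal J(\mathcal A)=\mathcal C(\Omega)+mI_3+O(m^2)$ as $m\to0$.*

### 3.2. Absorbing a strain in voids

The proof rests on three lemmas. For orthonormal vectors $a,b$ and a scalar function $\phi$, the Airy field
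$$\mathsf A_{a,b}\phi=\partial_b^2\phi\;a\otimes a-2\partial_a\partial_b\phi\;a\odot b+\partial_a^2\phi\;b\otimes b \tag{5}$$
is divergence-free. If $\phi=f(x\cdot b)$, it equals $f''(x\cdot b)\,a\otimes a$. Such a field can therefore be localized, without creating divergence, by cutting off $\phi$.

**Lemma 2.** *Let $N\ge1$, let $U\subset\mathbb R^N$ be bounded and open, and let $S,\eta$ be constant symmetric matrices with $S:\eta=0$. For every $\varepsilon>0$ there are an open set $K\Subset U$ and fields $\tau\in\Sigma(U)$, $\varphi\in H_c^1(U)$ such that $S+\tau=0$ on $K$ and*
$$\|\tau\|_{L^2(U)}+\|\varphi\|_{L^2(U)}+\|\eta+e(\varphi)\|_{L^2(U\setminus K)}\le\varepsilon .$$

*Proof.* If $S=0$, take $\tau=0$, $\varphi=0$ and $K$ of nearly full measure. Suppose $S\ne0$. Call $\eta$ *good* if, for all $U$ and $\varepsilon$, the conclusion holds and moreover $\tau=0$ on an open set $U'\subset U\setminus K$ with $|U\setminus U'|\le\varepsilon$.

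• *Good matrices form a vector space.* Given good $\eta_1,\eta_2$, perform the construction for $\eta_1$ in $U$, then that for $\eta_2$ in the resulting set $U'$. Add the fields and take the union of the sets $K$. The only additional error is at most $|\eta_2|\,|U\setminus U'|^{1/2}$.

• *The matrices $a\odot\nu$ with $S\nu\cdot\nu\ne0$ and $a\cdot S\nu=0$ span $S^\perp$.* Let a symmetric matrix $M$ be orthogonal to all of them. Then $M\nu=c(\nu)S\nu$ whenever $S\nu\cdot\nu\ne0$. By symmetry, $c(\nu)=c(\nu')$ if $S\nu\cdot\nu'\ne0$. Hence $c$ is constant on an open set, and $M\in\mathbb RS$.

• *Each such $\eta=a\odot\nu$ is good.* We may assume $|a|=|\nu|=1$. Put $S_0=S\nu\otimes S\nu/(S\nu\cdot\nu)$, so that $(S-S_0)\nu=0$ and $S_0a=0$. For small $\delta>0$, define 1-periodic functions of mean zero by
$$\theta_1=-1_{(0,\delta)}+1_{(\delta,2\delta)},\qquad\theta_2=\delta^{-1}1_{(0,\delta)}-1\qquad\text{on }(0,1).$$

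Let $W'\Subset W$ be open sets and let $\beta\in C_c^\infty(W;[0,1])$ equal 1 on $W'$. Let $\xi$ be a unit vector, $M$ a symmetric matrix with $M\xi=0$, and $E=c\odot\xi$. For large $j$ there are $\tau\in\Sigma(W)$ and $\varphi\in H_c^1(W)$ with
$$\tau=\beta\,\theta_1(jx\cdot\xi)M+O(1/j),\qquad e(\varphi)=\beta\,\theta_2(jx\cdot\xi)E+O(1/j),\qquad\varphi=O(1/j),$$
where the first two remainders vanish on $W'$. For $\tau$, diagonalize $M$ and use (5) with $\phi=j^{-2}\beta\,\Theta_1(jx\cdot\xi)$, where $\Theta_1$ is periodic and $\Theta_1''=\theta_1$. For $\varphi$, take $j^{-1}\beta\,\Theta_2(jx\cdot\xi)c$ with $\Theta_2'=\theta_2$.

Apply this first with $W=U$ and $(\xi,M,E)=(\nu,S-S_0,\eta)$. On $W_1=W'\cap\{jx\cdot\nu\in(0,\delta)+\mathbb Z\}$ we get $(S+\tau,\eta+e(\varphi))=(S_0,\eta/\delta)$. On the rest of $W'$ we get $\eta+e(\varphi)=0$.

Apply it again in $W_1$, with $W_1'\Subset W_1$, frequency $j'$ and $(\xi,M,E)=(a,S_0,\eta/\delta)$, and add the fields. The total stress vanishes on $K=W_1'\cap\{j'x\cdot a\in(0,\delta)+\mathbb Z\}$. The total strain vanishes outside $K$ and the two margins $U\setminus W'$ and $W_1\setminus W_1'$.

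Up to the remainders, the strain is $O(\delta^{-2})$ on the margins. Likewise $\tau$ is bounded independently of $\delta$, and it vanishes on $U'=W'\cap\{jx\cdot\nu\in(2\delta,1)+\mathbb Z\}$, whose measure tends to $(1-2\delta)|W'|$. Choosing $\delta,W',j,W_1',j'$ in this order makes all the errors arbitrarily small. $\square$

The next lemma allows us to replace pointwise orthogonality by a single integral condition.

**Lemma 3.** *Let $U\Subset L$ be open and connected, and let $S$ be a smooth, symmetric, divergence-free field in $L$. There are smooth $\tau\in\Sigma(L)$, arbitrarily small in $L^2$, such that $\tilde S=S+\tau$ is invertible a.e. in $U$ and has the following property. Every measurable scalar $\lambda$ with $\lambda\tilde S\in L^2(U)$ and $\operatorname{div}(\lambda\tilde S)=0$ in $U$ is constant.*

*Proof.* Let $\mathcal P$ be the finite-dimensional space spanned by the constant symmetric matrices and the fields $(x\cdot b)\,a\otimes a$ with $a\perp b$. By (5), each $P\in\mathcal P$ agrees on $U$ with a smooth element of $\Sigma(L)$ that depends linearly on $P$. It suffices to show that $\tilde S=S+P$ works on $U$ for almost every $P$.

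• *A generic property.* Consider
$$\mathcal Z=\{(x,P)\in U\times\mathcal P:\ \det\tilde S(x)=0,\ \ \tilde S(x)\nabla\det\tilde S(x)=0\}.$$
As coordinates on $U\times\mathcal P$, use $x$, the matrix $M=\tilde S(x)$ and the linear part $P_1$ of $P$. Symmetric matrices of corank at least two form finitely many submanifolds of codimension at least three. Those of corank one form a hypersurface.

On this hypersurface, choose locally smooth unit vectors $\xi(M)\in\ker M$ and $b(M)\perp\xi(M)$. The cofactor matrix of $M$ is a nonzero multiple of $\xi\otimes\xi$. The second equation defining $\mathcal Z$ therefore implies
$$\xi\cdot\partial_b(S+P_1)(x)\,\xi=0 .$$
The left-hand side has derivative 1 with respect to $P_1$ in the direction $(x\cdot b)\,\xi\otimes\xi$.

Hence $\mathcal Z$ is covered by countably many submanifolds of codimension at least two. Apply Sard's theorem to their projections onto $\mathcal P$. For almost every $P$, the relatively closed slice $Z=\{x:(x,P)\in\mathcal Z\}$ satisfies $\mathcal H^{d-1}(Z)=0$. Then $U\setminus Z$ is connected, and $\det\tilde S\neq0$ a.e.

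• *Constancy of $\lambda$.* Where $\det\tilde S\ne0$, the equation reads $\tilde S\nabla\lambda=0$, so $\lambda$ is locally constant. Near any other point of $U\setminus Z$, the set $\{\det\tilde S=0\}$ is a smooth hypersurface whose normal $\nu$ satisfies $\tilde S\nu\ne0$. The values $\lambda_\pm$ on its two sides obey $(\lambda_+-\lambda_-)\tilde S\nu=0$, so they agree. Thus $\lambda$ is locally constant on $U\setminus Z$. $\square$

**Lemma 4.** *Assume that $L$ is connected. Let $S,\gamma\in L^2(L)$ be symmetric fields, with $S$ smooth, divergence-free and not identically zero, and with $\int_LS:\gamma=0$. For every $\varepsilon>0$ there are an open set $K\Subset L$ and fields $\tau\in\Sigma(L)$, $\varphi\in H_c^1(L)$ such that $S+\tau=0$ on $K$ and*
$$\|\tau\|_{L^2(L)}+\|\gamma+e(\varphi)\|_{L^2(L\setminus K)}\le\varepsilon .$$

*Proof.* • *Reduction to pointwise orthogonality.* Choose a large connected $U\Subset L$, and then $\tilde S$ from Lemma 3, so that
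$$\|\gamma\|_{L^2(L\setminus U)}+\|\tilde S-S\|_{L^2(L)}+\frac{|\int_U\tilde S:\gamma|}{\|\tilde S\|_{L^2(U)}}<\frac\varepsilon2 .$$
Let $Y\subset L^2(U)$ consist of the fields $\eta-e(\varphi_0)$, where $\varphi_0\in C_c^\infty(U)^d$ and $\eta$ is continuous, symmetric and compactly supported in $U$, with $\tilde S:\eta=0$ pointwise.

A symmetric field orthogonal to $Y$ is divergence-free and is a.e. a multiple of $\tilde S$. Lemma 3 gives $Y^\perp=\mathbb R\tilde S$. We may therefore fix $\eta,\varphi_0$ with
$$\|\tilde S-S\|_{L^2(L)}+\|\gamma+e(\varphi_0)-\eta\|_{L^2(L)}<\varepsilon/2 .$$

• *Freezing the stress.* Given small $\kappa,\rho>0$, take finitely many disjoint balls $B_i\Subset U$, with centres $x_i$ and radii at most $\rho$, that cover $U$ up to measure $\kappa$. Let $B_i'$ be the concentric ball with radius multiplied by $1-\kappa$, and put $\tau_i=\tilde S(x_i)-\tilde S$ on $B_i'$.

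The linear form $\psi\mapsto-\int_{\partial B_i'}\tau_i\nu\cdot\psi$, where $\nu$ is the outer normal, vanishes on rigid motions. By extension into $B_i'$, Korn's inequality on the annulus and scaling, it is bounded by
$$C_\kappa\|\tau_i\|_{L^2(B_i')}\|e(\psi)\|_{L^2(B_i\setminus B_i')}.$$
Riesz's theorem thus extends $\tau_i$ to a symmetric divergence-free field on $\mathbb R^d$, supported in $\overline{B_i}$, and
$$\Big\|\sum_i\tau_i\Big\|_{L^2}\le C_\kappa\,\rho\,\|\nabla\tilde S\|_{L^\infty(U)}|U|^{1/2}.$$

• *Conclusion.* The field $\tilde S+\sum_i\tau_i$ equals $\tilde S(x_i)$ on $B_i'$. Apply Lemma 2 in each $B_i'$ to the pair $(\tilde S(x_i),\eta(x_i))$, and add all the corrections. Since $\eta$ is uniformly continuous, the new errors total less than $\varepsilon/2$ if we choose $\kappa$, then $\rho$, then the accuracy in Lemma 2 small enough. $\square$

### 3.3. Proof of Theorem 1

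• *Step 1: every displacement lies in $\mathcal E_m$.* Let $\Omega'\in\mathcal T_m$ and $\Delta'(k,k')=\langle k,u^-_{k'}-u_{\Omega',k'}\rangle$. The compliance
$$\langle k,u_{\Omega',k}\rangle=\max_\psi\big(2\langle k,\psi\rangle-\|\psi\|^2_{\Omega'}\big) \tag{6}$$
decreases when the domain increases, so $0\le\Delta'\le\Delta$ as quadratic forms. The symmetric form $B=\Delta-2\Delta'$ therefore satisfies $|B(k,k)|\le\Delta(k)$. By polarization,
$$\langle k,u_{\Omega'}-\bar u\rangle=\tfrac12B(k,g)\le\tfrac12\sqrt{\Delta(g)\Delta(k)}\qquad\forall k\in X^*.$$
If $\Delta(g)=0$, the ellipsoid is a single point and (i) follows. Assume from now on that $\Delta(g)>0$.

• *Step 2: a dense subset of $\mathcal E_m$.* Identify $H^*$ with $H$ through $k\mapsto u_k^-$, and let $R:H\to X$ be the restriction. The operator $Dk=u_k^--u_k^+|_{\Omega^-}$ is nonnegative and self-adjoint, and $\Delta(k)=\|D^{1/2}k\|^2_H$.

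Testing (6) on $\Omega^+$ with $\tilde u_k$ gives $\Delta(k)\le\|\tilde u_k\|_L^2$ for $k\in X^*$. By (F2), the operator $D^{1/2}R^*$ is compact, hence so is $RD^{1/2}$. With $H_0=(\ker D)^\perp$, we have
$$\mathcal E_m=\{\bar u+\tfrac12RD^{1/2}f:\ f\in H_0,\ \|f\|_H^2\le\Delta(g)\}, \tag{7}$$
because the right-hand side is compact and convex, with the support function that defines $\mathcal E_m$.

If $Dk=0$, then $\|u_k^+\|_L=0$, so the trace of $u_k^-$ on the lower face of $L$ is a rigid motion. Since $u_k^-$ ranges over all of $H$, the space $H_0$ has infinite dimension. Its sphere is therefore weakly dense in its ball.

By compactness of $RD^{1/2}$, we obtain a dense subset of (7) by keeping only the vectors $f=D^{1/2}(g-2h)$, $h\in H^*$, with $\|f\|_H^2=\Delta(g)$ and $f\ne D^{1/2}g$. The corresponding points are
$$R(u^--Dh),\qquad\text{where }\ \Delta(h,g-h)=0,\quad\Delta(h)>0. \tag{8}$$

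• *Step 3: approximation of (8) in $\mathcal T_m$.* Let $z\in H^1_{\Gamma_D}(\Omega^+)^d$ extend $u^-_{g-h}$, and put $y=u_h^++z$. Then $y=u^--Dh$ on $\Omega^-$. Define $S=\sigma(y)$ in $\Omega^-$ and $S=\sigma(u_h^+)$ in $L$. This stress balances the load $g$:
$$\int_{\Omega^+}S:e(\psi)=\langle h,\psi\rangle+\langle g-h,\psi\rangle=\langle g,\psi\rangle\qquad\forall\psi\in H^1_{\Gamma_D}(\Omega^+)^d .$$
In $L$ it is smooth and divergence-free. It is not identically zero there, since otherwise $Dh=0$. Moreover,
$$\int_LS:e(z)=\langle h,u^-_{g-h}\rangle-\langle g-h,u_h^+\rangle=\Delta(g-h,h)=0 .$$

Since $\Gamma_0$ is connected, so is $L$, and Lemma 4 applies with $\gamma=e(z)$. Let $K'\subset K$ be any compact set such that $\Omega'=\Omega^+\setminus K'\in\mathcal T_m$. The field $S+\tau$ vanishes on $K'$, so it balances $g$ in $\Omega'$. Consequently,
$$a_{\Omega'}(u_{\Omega'}-y-\varphi,\psi)=\int_{L\setminus K'}\big(\tau-A(\gamma+e(\varphi))\big):e(\psi)\qquad\forall\psi\in H^1_{\Gamma_D}(\Omega')^d.$$
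If $|K\setminus K'|$ is small enough, then $\|u_{\Omega'}-y-\varphi\|_{\Omega'}\le C\varepsilon$. Since $\varphi=0$ on $\Omega^-$, Korn's inequality on this fixed domain gives
$$\|u_{\Omega'}-y\|_X\le C\varepsilon, \tag{9}$$
with $C$ independent of $\varepsilon$ and $K'$. Taking for $K'$ a finite union of disjoint closed balls proves (i) for $\mathcal T_m$.

• *Step 4: approximation in $\mathcal D_m$ when $d\ge3$.* By (F1), the support functions of $\mathcal E_{m'}$ converge uniformly on the unit ball of $X^*$ as $m'\uparrow m$. Thus $\mathcal E_{m'}\to\mathcal E_m$ in Hausdorff distance. It is enough to run Step 3 with a fixed $m'<m$, and to approximate the displacement of a suitable $\Omega'=\Omega_{m'}\setminus K'$ by those of shapes in $\mathcal D_m$. We do so by opening the cavities through thin channels.

*Choice of the cavities.* Let $\Gamma'\Subset\Gamma_0$ be an open neighbourhood of the projection of $\overline K$, so that $\chi\ge c>0$ on $\Gamma'$. Take finitely many disjoint closed coordinate balls $B_i=\{|q|\le R_i\}\subset\Gamma'$, $q\in\mathbb R^{d-1}$, of diameter at most $\delta$. For each of them take finitely many disjoint closed intervals $J$ with $B_i\times J\subset K$. By Vitali's theorem, these cylinders can fill $K$ up to an arbitrarily small measure, with $\delta$ arbitrarily small.

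On each $J$, let $\varrho_i(t)<R_i$ be a trapezoidal function vanishing at the endpoints. Let $K'$ be the union of the solids $\{t\in J,\ |q|\le\varrho_i(t)\}$. We can make $|K\setminus K'|$ small enough for (9) to hold.

*Construction of the deformation.* Choose $t_i>-m'\min_{B_i}\chi$ below all the intervals of column $i$. For small $\rho>0$, define $v$ by
$$\chi v=\min\big(m'\chi,\ t_i+|q|/\rho\big)\ \text{ on }B_i,\qquad v=m'\ \text{ elsewhere}.$$
Then $v$ is Lipschitz and $|v|\le m'$. The shape $T_v(\Omega)$ is $\Omega_{m'}$ deprived of the thin cones $\{|q|\le\rho(t-t_i)\}$.

Define a map $T'$ on each slice $B_i\times\{t\}$, $t\in J$, as follows. It is radial and piecewise affine in $|q|$, fixes the radii $0$ and $R_i$, and sends the radius $\rho(t-t_i)$ to $\max(\rho(t-t_i),\varrho_i(t))$. It is the identity on the boundary of each cylinder, and we extend it by the identity. It is bi-Lipschitz, moves points by at most $C\delta$, and acts only where $\chi\ge c$.

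Hence $T'\circ T_v=I+\chi V$, with $V$ Lipschitz and $|V|\le m'+C\delta/c\le m$ for small $\delta$. The image of $\Omega$ is the Lipschitz domain
$$\Omega'_\rho=\Omega'\setminus\bigcup_i\{|q|\le\rho(t-t_i)\},$$
which therefore belongs to $\mathcal D_m$.

*Passage to the limit.* As $\rho\downarrow0$, these domains increase to $\Omega'\setminus Z$, where $Z$ is a finite union of segments in the axes $\{q=0\}$. Their elastic energies are bounded by $\langle g,u^-\rangle$. A subsequence of the displacements converges weakly in every $H^1(\Omega'_{\rho_0})^d$ to a field $w$ with $e(w)\in L^2(\Omega')$.

In each column, the hypersurface $\{q^1=0\}$ cuts $\Omega'$ into two Lipschitz pieces that do not meet $Z$. By (F3), $w$ is $H^1$ on both. Their traces agree outside $Z$, and $Z$ is negligible in that hypersurface because $d\ge3$. Thus $w\in H^1_{\Gamma_D}(\Omega')^d$.

Passing to the limit in the variational formulation gives $w=u_{\Omega'}$. The convergence is strong in $X$ because $\mathcal E_m$ is compact. This completes the proof of (i).

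• *Step 5: proof of (ii) and (iii).* Formula (4) is the support function of (7). For (iii), fact (F1) gives
$$\bar u=u+O(m^2),\qquad\Delta(k)=2m\int_{\Gamma_0}\chi|e(u_k)|_A^2\,ds+O(m^3)\|k\|^2 .$$
In particular, $\mathcal E_m$ lies within distance $Cm$ of $u$. Taylor's formula and the inequality $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ now yield
$$\max_{\mathcal E_m}F=F(u)+\tfrac12\sqrt{\Delta(g)\Delta(F'(u))}+O(m^2)=\mathcal C(\Omega)+mI_3+O(m^2).\qquad\square$$

**Remark 2.** For the compliance, $k=g$ and (4) reduces to $\mathcal C(\Omega^-)$, as in [2, Proposition 12]. In general, (4) needs two elasticity solves on each of $\Omega^\pm$, and these also give its derivative. Suppose $\Delta(g)\Delta(k)>0$ and put $\alpha=\sqrt{\Delta(g)/\Delta(k)}$. Move the boundaries $\partial\Omega^\pm$ by smooth fields $\theta^\pm$ compactly supported in $\mathcal O$. By Hadamard's formula and the chain rule, the derivative of the right-hand side of (4) is
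$$\frac1{4\alpha}\int_{\partial\Omega^+}|e(u^+_{g-\alpha k})|_A^2\,\theta^+\!\cdot n\,ds-\frac1{4\alpha}\int_{\partial\Omega^-}|e(u^-_{g+\alpha k})|_A^2\,\theta^-\!\cdot n\,ds ,$$
where $n$ is the outer normal of the shape concerned. No condition on the zero set of $Ae(u):e(p)$ is required.

## 4. Range of validity of the linearized worst case

### 4.1. Statement of the result

The shapes built in Section 3 couple distant parts of the layer. A slope bound, or the topology of the plane, prevents this coupling at first order.

**Theorem 5.** *In the setting of Section 2, let $F$ be smooth. The set $\Gamma_0$ need not be connected.*

*(i) There are $C,\Lambda_0>0$ such that, whenever $m/r\le\Lambda\le\Lambda_0$,*
$$|\mathcal J(\mathcal N_{m,\Lambda})-\mathcal C(\Omega)-mI_1|\le C\,(m\Lambda+m^2/\Lambda).$$

*(ii) For every fixed $\Lambda$, one has $\mathcal J(\mathcal N_{m,\Lambda})\le\mathcal C(\Omega)+mI_2+o(m)$. Conversely, for every $\varepsilon>0$ there is $\Lambda$ such that $\mathcal J(\mathcal N_{m,\Lambda})\ge\mathcal C(\Omega)+m(I_2-\varepsilon)$ for all small $m$.*

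*(iii) If $d=2$, then $\mathcal J(\mathcal D_m)=\mathcal C(\Omega)+mI_1+o(m)$.*

The proof uses an expansion that is uniform over $\mathcal T_m$. For $\Omega'\in\mathcal T_m$, write $u'=u_{\Omega'}$, $L'=L\cap\Omega'$ and $w=u'-\tilde u$.

**Lemma 6.** *Let $F$ be smooth. For small $m$, uniformly in $\Omega'\in\mathcal T_m$, one has $\|w\|_{\Omega'}+\|u'\|_{L'}\le C\sqrt m$, $\|w\|_{L^2(\Omega^-)}\le Cm$, and*
$$\mathcal C(\Omega')=\mathcal C(\Omega)+a_{L'}(u',\tilde p)-m\int_{\Gamma_0}\chi\,Ae(u):e(p)\,ds+O(m^2). \tag{10}$$

*Proof.* Subtracting the equations for $u'$ and $u^-$ gives
$$a_{\Omega^-}(w,\psi)+a_{L'}(u',\psi)=0\qquad\forall\psi\in H^1_{\Gamma_D}(\Omega')^d. \tag{11}$$
The choice $\psi=w$ yields $\|w\|_{\Omega'}\le\|\tilde u\|_L\le C\sqrt m$, hence the first estimate.

The choice $\psi=\tilde u_k$ yields $\langle k,w\rangle=-a_{L'}(u',\tilde u_k)$. By (F2), this is $O(m)\|k\|$ both for $k\in L^2(\Omega^-)^d$ and for $k\in X^*$. So $w=O(m)$ in $L^2(\Omega^-)^d$ and in $X$. It follows that
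$$F(u')-F(u)=\langle F'(u),w\rangle+\langle F'(u),u^--u\rangle+O(m^2).$$
The first term equals $a_{L'}(u',\tilde p)$, and (F1) evaluates the second. $\square$

### 4.2. Proof of Theorem 5

• *Step 1: small slopes.* Let $\Omega_v\in\mathcal N_{m,\Lambda}$ and put $\theta=\chi v\,\zeta(r\Lambda t/m)\,n$. Then
$$\|\nabla\theta\|_{L^\infty}\le C\Lambda,\qquad\|\nabla\theta\|_{L^2}^2\le Cm\Lambda .$$
For small $\Lambda_0$, the map $I+\theta$ sends $\Omega$ onto $\Omega_v$, and the pull-back $a_\theta$ of $a_{\Omega_v}$ is uniformly coercive. Its coefficients differ from those of $a_\Omega$ by a term linear in $\nabla\theta$, plus $O(|\nabla\theta|^2)$.

The gradients of $u$ and $p$ are bounded on the support of $\theta$. Hence $u_\theta=u_{\Omega_v}\circ(I+\theta)$ satisfies $\|u_\theta-u\|_{H^1}\le C\|\nabla\theta\|_{L^2}$, and
$$\langle F'(u),u_\theta-u\rangle=(a_\theta-a_\Omega)(u_\theta,p)=(a_\theta-a_\Omega)(u,p)+O(m\Lambda).$$
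The part of $(a_\theta-a_\Omega)(u,p)$ that is linear in $\nabla\theta$ is the usual shape derivative. Therefore
$$\mathcal C(\Omega_v)=\mathcal C(\Omega)+\int_{\Gamma_0}\chi v\,Ae(u):e(p)\,ds+O(m\Lambda),$$
which gives the upper bound in (i).

For the lower bound, let $f\in C_c^\infty(\Gamma_1)$ equal $Ae(u):e(p)$ on $\Gamma_0$, and fix $c>0$ with $c|\nabla f|\le1$. The function $v=\max(-m,\min(m,c\Lambda f))$ is admissible, and $vf\ge m|f|-m^2/(c\Lambda)$. This proves (i).

• *Step 2: a sufficient condition for the bound $I_2$.* Suppose that, for every nonnegative $\phi\in C_c^\infty(\mathcal O)$,
$$\int_{L'}\phi\,\sigma(u'):e(w)\le o(m) \tag{12}$$
uniformly over a class of shapes. In $L$, put $E=1_{L'}e(u')-\frac12e(\tilde u)$. Then
$$|E|_A^2=\tfrac14|e(\tilde u)|_A^2+1_{L'}\,\sigma(u'):e(w).$$
If $\phi>0$ on $\overline{\Gamma_0}$, then (10), (F2) and Young's inequality give
$$\mathcal C(\Omega')-\mathcal C(\Omega)=\int_LAE:e(\tilde p)+O(m^2)\le\frac m2\int_{\Gamma_0}\chi\big(\phi|e(u)|_A^2+\phi^{-1}|e(p)|_A^2\big)ds+o(m).$$
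Choose $\phi^2=(|e(p)|_A^2+\delta)/(|e(u)|_A^2+\delta)$ on $\overline{\Gamma_0}$ and let $\delta\to0$ after $m$. The worst case over that class is then at most $\mathcal C(\Omega)+mI_2+o(m)$.

• *Step 3: bounded slopes satisfy (12).* Take $\psi=\phi w$ in (11) and drop the nonnegative term $\int_{\Omega^-}\phi|e(w)|_A^2$. The left-hand side of (12) is then at most $C\sqrt m\,\|w\|_{L^2(\Omega')}$. By (2), (3) and Lemma 6, this is at most $C_\Lambda m^{3/2}$. The upper bound in (ii) follows.

• *Step 4: planar deformations satisfy (12).* Let $d=2$ and $\Omega'=T(\Omega)\in\mathcal D_m$, with $T=I+\chi V$. By (11), the field $S=1_{\Omega^-}\sigma(w)+1_{L'}\sigma(u')$, extended by zero, is divergence-free in $\mathcal O$. It vanishes in $\{t>m\}$, and every loop of $\mathcal O$ is homotopic to a loop in that region. Hence $S=\mathsf A\Psi$, where $\mathsf A$ is the operator (5) in the canonical basis, $\Psi\in H^2_{\rm loc}(\mathcal O)$, and $\Psi=0$ in $\{t>m\}$.

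For small $m$, each point $y\in\mathcal O\setminus\overline{\Omega'}$ can be joined to $\{t>m\}$ within $\mathcal O\setminus\overline{\Omega'}$. If $y\notin\overline L$, move outward along the normal. If $y\in\overline L$, then $y=T(x+t_0n(x))$ with $0<t_0\le2m$, and the path $T(x+tn(x))$, $t_0\le t\le3m$, will do. Since $\Psi$ is locally affine outside $\overline{\Omega'}$, it vanishes there.

Thus $\mathsf A(\phi\Psi)$ is divergence-free in $\mathbb R^2$ and vanishes outside $\overline{\Omega'}$, so it is orthogonal to $e(w)$. Expanding the product, we obtain
$$\int_{L'}\phi\,\sigma(u'):e(w)\le\int_{\Omega'}\phi\,S:e(w)\le C\sqrt m\,\|\Psi\|_{H^1(\operatorname{supp}\phi)} .$$

Along any sequence of shapes with $m\to0$, Lemma 6 shows that $S/\sqrt m$ is bounded in $L^2$ and tends to zero in distributions away from $\Gamma_1$. It therefore tends weakly to zero. Since $\Psi$ vanishes in $\{t>r\}$, we deduce that $\Psi/\sqrt m\rightharpoonup0$ in $H^2_{\rm loc}(\mathcal O)$. Rellich's theorem now gives (12).

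In dimension two, $\sigma(u)$ and $\sigma(p)$ are collinear on $\Gamma_0$, because both annihilate $n$. So $I_1=I_2$, and Step 2 gives the upper bound in (iii). The lower bound follows from (i) with $\Lambda=\sqrt m$.

• *Step 5: steep grooves approach the bound $I_2$.* On $\Gamma_0$, define
$$\xi=\frac12\Big(e(u)+\frac{|e(u)|_A}{|e(p)|_A}\,e(p)\Big)\ \text{ where }e(p)\ne0,\qquad\xi=e(u)\ \text{ elsewhere}.$$
The bounded fields $S=A\xi$ and $\eta=e(u)-\xi$ satisfy
$$Sn=0,\qquad S:\eta=0,\qquad2S:e(p)=Ae(u):e(p)+|e(u)|_A|e(p)|_A. \tag{13}$$
Write $\eta=\eta_0+n\odot b$ with $\eta_0n=0$, so that $S:\eta_0=0$. Fields on $\Gamma_0$ are extended to $L$ as constants along normals.

Fix $\varepsilon\in(0,1)$. We shall find $\Lambda$ and, for small $m$, three objects: a shape $\Omega'\in\mathcal N_{m,\Lambda}$, a field $y\in H^1_{\Gamma_D}(\Omega^+)^d$ equal to $u^-$ on $\Omega^-$, and a stress $S_m\in L^2(L)$ vanishing outside $L'$. They will satisfy
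$$\|S_m-S\|_{L^2(L)}+\|\sigma(y)-S\|_{L^2(L')}\le C\varepsilon\sqrt m, \tag{14}$$
$$\Big|\int_LS_m:e(\psi)\Big|\le C_\varepsilon\,m\,\|\psi\|_{H^1(\mathbb R^d)}\qquad\forall\psi\in H^1(\mathbb R^d)^d, \tag{15}$$
with $C$ independent of $\varepsilon$.

These estimates suffice. Indeed, extending test functions by (3), we have
$$a_{\Omega'}(u'-y,\psi)=\int_{L'}(S_m-\sigma(y)):e(\psi)-\int_LS_m:e(\psi).$$
Hence $\|u'-y\|_{\Omega'}\le C\varepsilon\sqrt m+C_\varepsilon m$, and so $\|1_{L'}\sigma(u')-S\|_{L^2(L)}\le C\varepsilon\sqrt m$ for small $m$. Then (10) and (13) give $\mathcal C(\Omega')\ge\mathcal C(\Omega)+m(I_2-C\varepsilon)$.

*Construction.* By the theorems of Lebesgue and Vitali, there are finitely many disjoint patches $P\Subset\Gamma_0$, with coordinates $x=x(q)$, and on each of them constant symmetric matrices $\bar S,\bar\eta$ of size $d-1$ with $\bar S:\bar\eta=0$, such that
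$$\bar S^{\alpha\beta}\,\partial_\alpha x\otimes\partial_\beta x\qquad\text{and}\qquad\bar\eta_{\alpha\beta}\,\nabla q^\alpha\otimes\nabla q^\beta,$$
extended by zero, are $\varepsilon$-close to $S$ and $\eta_0$ in $L^2(\Gamma_0)$. Repeated indices are summed. Take $\bar b\in C_c^\infty(\Gamma_0)^d$ that is $\varepsilon$-close to $b$ in $L^2$. Take a Lipschitz function $\kappa:[-1,1]\to[0,1]$ with $\kappa(-1)=0$ and $\kappa=1$ on $[-1+\varepsilon^2,1]$.

For each patch, apply Lemma 2 to $(\bar S,\bar\eta)$ in $Q=(0,1)^{d-1}$ with accuracy $\varepsilon'$, and extend $K,\tau,\varphi$ periodically. Choose a smooth periodic function $\vartheta$, with values in $[0,1]$ and support in $K$, such that
$$\|\bar\eta+e(\varphi)\|_{L^2(Q\cap\{\vartheta<1\})}\le2\varepsilon'.$$
Finally, take $\beta_P\in C_c^\infty(P;[0,1])$. Over $P$, set
$$v=m\big(1-2\beta_P\,\vartheta(q/m)\big),\qquad S_m=\beta_P\,\big(\bar S+\tau(q/m)\big)^{\alpha\beta}\,\partial_\alpha x\otimes\partial_\beta x,$$
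$$y_1=m\,\beta_P\,\kappa\Big(\frac t{m\chi}\Big)\varphi_\alpha(q/m)\,\nabla q^\alpha .$$
Outside the patches, set $v=m$, $S_m=0$ and $y_1=0$. Let $\Omega'=\Omega_v$, and let $y=\tilde u+y_1-(t+m\chi)\bar b$ in $L$.

The slope of $v$ is bounded independently of $m$, which defines $\Lambda$. The stress $S_m$ vanishes wherever $v<m$, and $y-\tilde u$ vanishes on the lower face of $L$.

*Proof of (14).* Up to a term that is $O(m)(1+|\varphi|+|\nabla\varphi|)$, the strain $e(y)-\xi$ equals
$$\eta_0+\beta_P\,\kappa\,e_{\alpha\beta}(\varphi)\,\nabla q^\alpha\otimes\nabla q^\beta+n\odot(b-\bar b)+\beta_P\,\kappa'\chi^{-1}\varphi_\alpha\;n\odot\nabla q^\alpha .$$
The columns where $\beta_P\vartheta=1$ do not belong to $L'$. Averaging the periodic functions, we find that the square of the left-hand side of (14), divided by $m$, has upper limit at most
$$C\varepsilon^2+C_1\varepsilon'^2+C_2\sum_P|P\cap\{\beta_P<1\}| .$$
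Here $C_1$ depends only on the patches and on $\kappa$, and $C_2$ does not depend on the functions $\beta_P$. Choosing $\varepsilon'$ and then the $\beta_P$ gives (14).

*Proof of (15).* For $|z|<1$, put $\hat\psi(q,z)=\psi(x(q)+m\chi z\,n)$. Then $\partial_\alpha\hat\psi=\nabla\psi\,\partial_\alpha x+O(m)|\nabla\psi|$. The volume element is $m\chi J(q)(1+O(m))\,dq\,dz$, where $J$ is the surface Jacobian. Up to an error $O(m)\|S_m\|_{L^2}\|\nabla\psi\|_{L^2}$, the integral in (15) is thus
$$m\sum_P\int_{-1}^1\!\int\chi J\beta_P\,\big(\bar S+\tau(q/m)\big)^{\alpha\beta}\,\partial_\alpha\hat\psi\cdot\partial_\beta x\;dq\,dz .$$
The field $\bar S+\tau(q/m)$ is divergence-free in $q$, and its $L^2$ norm is bounded uniformly in $m$. An integration by parts moves $\partial_\alpha$ onto the smooth factor $\chi J\beta_P\,\partial_\beta x$. The trace inequality for $\hat\psi(\cdot,z)$ then gives (15), which completes the proof of (ii). $\square$

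**Remark 3.** Two cases are left open. For normal perturbations with no slope bound in dimension $d\ge3$, our arguments only place the first-order coefficient between $I_2$ and $I_3$. We also do not treat body forces or cost integrands that reach the uncertain boundary, which the formal calculation of [2] allows.

## 5. An explicit example

Let $\Omega=\{x_1^2+x_2^2<1,\ 0<x_3<1\}$ be a shaft clamped at $x_3=0$. Take the Lamé coefficients $\lambda=0$ and $\mu=1/2$, so that $A$ is the identity. A bending traction $(0,0,x_1)$ is applied on the top face, and the cost is the twist of that face:
$$F(w)=\int_{\{x_3=1\}}(x_2w_1-x_1w_2)\,ds .$$
Near the lateral surface, let $\chi$ depend only on $x_3$ and be positive exactly on an interval compactly contained in $(0,1)$. Put $c=\int_0^1\chi\,dx_3$.

Direct substitution shows that
$$u=(-x_3^2/2,\ 0,\ x_1x_3),\qquad p=2x_3\,(-x_2,\ x_1,\ 0).$$
On the lateral surface, $e(u):e(p)=0$, $|e(u)|_A=|x_1|$ and $|e(p)|_A=\sqrt2$. Hence
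$$I_1=0,\qquad I_2=4\sqrt2\,c,\qquad I_3=2\pi c .$$

The symmetry $x_2\mapsto-x_2$ gives $\mathcal C(\Omega)=\mathcal C(\Omega^\pm)=0$. Both the linearized formula (1) and the comparison of the eroded, nominal and dilated shapes therefore predict no twist. By Theorem 5, grooves of large bounded slope produce a twist whose ratio to $m$ is arbitrarily close to $4\sqrt2\,c$. By Theorem 1, the worst case over $\mathcal D_m$ is $2\pi c\,m+O(m^2)$.

## References

[1] A. Alla, M. Hinze, P. Kolvenbach, O. Lass and S. Ulbrich, *A certified model reduction approach for robust parameter optimization with PDE constraints*, arXiv:1703.01613.

[2] G. Allaire and C. Dapogny, *A linearized approach to worst-case design in parametric and geometric shape optimization*, Math. Models Methods Appl. Sci., 24 (2014), pp. 2199–2257. Numbering refers to the preprint hal-00918896v1.

[3] I. Babuška and J. Chleboun, *Effects of uncertainties in the domain on the solution of Neumann boundary value problems in two spatial dimensions*, Math. Comp., 71 (2002), pp. 1339–1370.

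[4] I. Babuška, F. Nobile and R. Tempone, *Worst case scenario analysis for elliptic problems with uncertainty*, Numer. Math., 101 (2005), pp. 185–219.

[5] M. Camar-Eddine and P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal., 170 (2003), pp. 211–245.

[6] D. Chenais, *On the existence of a solution in a domain identification problem*, J. Math. Anal. Appl., 52 (1975), pp. 189–219.

[7] P. G. Ciarlet, *Mathematical Elasticity, Vol. I*, North-Holland (1988).

[8] R. G. Durán and M. A. Muschietti, *The Korn inequality for Jones domains*, Electron. J. Differential Equations, 2004, no. 127, pp. 1–10.

[9] A. Henrot and M. Pierre, *Variation et optimisation de formes*, Springer (2005).

[10] G. W. Milton, M. Briane and D. Harutyunyan, *On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials*, Math. Mech. Complex Syst., 5 (2017), pp. 41–94.

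[11] G. W. Milton and M. Camar-Eddine, *Near optimal pentamodes as a tool for guiding stress while minimizing compliance in 3d-printed materials: a complete solution to the weak G-closure problem for 3d-printed materials*, J. Mech. Phys. Solids, 114 (2018), pp. 194–208.

[12] J. A. Nitsche, *On Korn's second inequality*, RAIRO Anal. Numér., 15 (1981), pp. 237–248.

[13] W. Prager and J. L. Synge, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math., 5 (1947), pp. 241–269.

[14] O. Sigmund, *A new class of extremal composites*, J. Mech. Phys. Solids, 48 (2000), pp. 397–428.

[15] O. Sigmund, *Manufacturing tolerant topology optimization*, Acta Mech. Sin., 25 (2009), pp. 227–239.

[16] J. Wang, N. Aage and O. Sigmund, *Sensitivity hot spot penalization: a robust topology optimization framework against first-order worst-case perturbations*, arXiv:2608.30499 (2026).
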